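# A LOCAL ELIMINATION ALGORITHM OF NEARLY LINEAR COST FOR NONNEGATIVE QUADRATIC PROGRAMS WITH A DIAGONALLY DOMINANT M-MATRIX

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We minimize a quadratic form over the nonnegative orthant when its matrix is a positive definite, diagonally dominant M-matrix. Given access to the rows of the matrix and a list of the positive entries of the right hand side, a randomized algorithm approximates the solution with expected work nearly proportional to the number of nonzeros in the rows of those variables which are positive at the solution. These variables are not known in advance. The order of the matrix, a given bound on its condition number, the accuracy, and the failure probability enter the operation count only through powers of their logarithms. The main tool is a sparse approximate Cholesky factorization whose pivots may be chosen adaptively, in any order. We give applications to free boundary problems, flow diffusion, and regularized PageRank.

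## 0. Introduction

The subject of this paper is the problem

$$\min_{x\ge0}\; Q(x)=\tfrac12x^TAx-x^Tb, \tag{1}$$

where $A$ is a symmetric $n\times n$ matrix satisfying, for a known $\alpha>0$,

$$a_{ij}\le0\ \ (i\ne j),\qquad A\mathbf 1\ge0,\qquad a_{ii}\le1,\qquad A\succeq\alpha I. \tag{2}$$

The third condition is a normalization. Let $x^*$ be the solution, $S=\{i:x_i^*>0\}$ the set of free variables, and $V$ the number of nonzeros in the rows of $A$ indexed by $S$. In free boundary problems and in graph clustering, $V$ can be far smaller than $n$.

O'Leary [14] combined two economies for problems of this kind: computing only with the variables which are off their bounds, and scaling their linear systems by a sparse approximate factorization. Ideally, (1) would then cost about as much as reading the rows in $S$. We prove that under (2) this is so, up to logarithmic factors. The result answers a question of Chen, Peng, and Wang [3, Section 1.4], who solved the Laplacian case in time nearly linear in the size of the whole graph and asked for time nearly linear in the size of the output cluster.

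Section 1 presents the algorithm and derives its cost from three properties of a factorization. Section 2 constructs the factorization. Section 3 contains comparisons with other methods and applications, and Section 4 discusses the limits of the results.

We write $\nu_i$ for the number of nonzeros in row $i$ and $\nu(J)=\sum_{i\in J}\nu_i$, so that $V=\nu(S)$. Vector inequalities are componentwise, $x^\pm=\max(\pm x,0)$, and $\|x\|_A^2=x^TAx$. An unmarked norm is Euclidean or spectral, and $\preceq$ is the semidefinite order. The letter $C$ denotes absolute constants. Exact arithmetic operations, comparisons, and uniform random numbers have unit cost. We can look up $b_i$ and $\nu_i$ at unit cost and row $i$ at cost $\nu_i$, and we are given the list of indices with $b_i>0$. Sparse vectors are kept in search trees, so no array of length $n$ is initialized.

## 1. An Elimination Algorithm for the Complementarity Problem

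The solution of (1), which we also denote by $x(b)$, is characterized by

$$x\ge0,\qquad Ax\ge b,\qquad x^T(Ax-b)=0. \tag{3}$$

Let $x^U(b)$ be the minimizer among nonnegative vectors which vanish outside $U$. Every principal submatrix $A_{UU}$ satisfies (2). Also $\|A\|\le2$, and hence $\|Ay\|_1\le\sqrt{2n}\,\|y\|_A$. We begin with some standard facts.

**Lemma 1** Let $\mu=\|b^+\|_1$.

(i) If $b\le b'$, then $x^U(b)\le x(b')$.

(ii) $\|x^U(b)\|_A\le\mu/\sqrt\alpha$ and $\|(Ax^U(b))^-\|_1\le\mu$.

(iii) If $0\le z\le x(b)$ and $r=b-Az$, then $x(r)=x(b)-z$ and $Q(z)-Q(x(b))=\frac12\|x(r)\|_A^2$. Moreover, $r_i>0$ only if $x(b)_i>0$.

**Proof:** Put $x=x^U(b)$, $y=x(b')$, and $w=(x-y)^+$. Where $w_i>0$ we have $(Ax)_i=b_i\le(Ay)_i$. The sign pattern of $A$ gives $w^TAw\le w^TA(x-y)\le0$, which proves (i).

Next, $x^TAx=b^Tx\le\mu\|x\|$. We have $(Ax)_i=b_i$ where $x_i>0$ and $(Ax)_i\le0$ elsewhere, so $(Ax)^+\le b^+$. Since $\mathbf 1^TAx\ge0$, (ii) follows.

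In (iii), the vector $x(b)-z$ satisfies (3) with $r$ in place of $b$, and expanding $Q$ gives the identity. If $x(b)_i=0$, then $(Az)_i\ge(Ax(b))_i\ge b_i$. ∎

The algorithms of Chandrasekaran [2] and Diamond [5] free the variables whose residuals are positive, solve the enlarged linear system, and repeat. A freed variable never returns to its bound. They therefore amount to Gaussian elimination in an order dictated by the right hand side. There may be $|S|$ enlargements, so we can afford neither a fresh solve for each one nor the fill of exact elimination.

We use an approximate elimination instead. It has an integer parameter $\ell\ge C_0\log(2n/\alpha)$, where $C_0$ is a large absolute constant. It accepts distinct pivots one at a time, and each pivot may depend on all earlier random choices. Let $J$ be the set of pivots supplied so far. For each pivot $v$ the procedure either reports failure or returns a sparse column $g^{(v)}$. Theorem 2 will establish the following properties.

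**(P1)** The column $g^{(v)}$ is zero at earlier pivots, positive at $v$, and nonpositive elsewhere, and $\mathbf 1^Tg^{(v)}\ge0$.

**(P2)** With probability at least $1-2^{-\ell}$ the factorization is *accurate*. This means that no failure is reported, and that after every pivot there is a matrix $H\succeq0$, zero in the rows and columns of $J$, for which

$$M=\sum_{v\in J}\frac{g^{(v)}g^{(v)T}}{g^{(v)}_v}+H\quad\text{satisfies}\quad\tfrac12A\preceq M\preceq2A. \tag{4}$$

**(P3)** The expected work is $O(\ell^{17}(1+\mathbb E\,\nu(J)))$, where $J$ is the final set of pivots.

For the rest of this section fix $\varepsilon,\delta\in(0,1)$, and let $\ell$ be a sufficiently large constant multiple of $\log(2n/(\alpha\varepsilon\delta))$, rounded up.

A *sweep* on a vector $r$ starts a new factorization and sets $\hat r=r$. While some $\hat r_v$ is positive, it takes $v$ as the next pivot, puts $\theta_v=\hat r_v/g_v^{(v)}$, and subtracts $\theta_vg^{(v)}$ from $\hat r$. Its output is the set $J$.

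**Lemma 2** The pivots of a sweep always satisfy $\sum_{i\in J}r_i\ge0$. If the factorization is accurate, there is a vector $u\ge0$, vanishing outside the final set $J$, with

$$r^Tu-\tfrac12u^TAu\ \ge\ \tfrac18\|x(r)\|_A^2.$$

**Proof:** At all times $r=\hat r+\sum\theta_vg^{(v)}$. By (P1), each term on the right has a nonnegative sum over $J$. This proves the first statement.

At termination $\hat r\le0$ and $\hat r_J=0$. Let $y$ vanish outside $J$ and solve the triangular system $g^{(v)T}y=\theta_vg_v^{(v)}$, $v\in J$. Back substitution shows that $y\ge0$. Since $Hy=0$, we have $My=r-\hat r$. Thus $y$ maximizes $r^Ty-\frac12y^TMy$ over the orthant, and $r^Ty=y^TMy$. Comparison with $x(r)/2$, using $M\preceq2A$, gives $\frac12y^TMy\ge\frac14\|x(r)\|_A^2$. For $u=y/2$, the bound $A\preceq2M$ gives $r^Tu-\frac12u^TAu\ge\frac14y^TMy$. ∎

A sweep may select variables outside $S$. We therefore treat its pivots only as candidates and solve the problem restricted to them. The next lemma does this by reweighted least squares, a classical device [See, for example, 4]. It plays the role of a global solver such as that of [3].

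**Lemma 3** Given $U$ and $b$ with $\|b^+\|_1\le\mu$, we can compute a vector $z$ using $O(\ell^2)$ factorizations and expected work $O(\ell^{20}(1+\nu(U)))$. If the factorizations are accurate, then

$$0\le z\le x^U(b),\qquad\|x^U(b)-z\|_A\le\mu/(13\sqrt n).$$

**Proof:** Restrict all matrices and vectors to $U$, and write $x=x(b)$. It suffices to find, with $O(\ell)$ factorizations, a vector $0\le z\le x$ such that $\|(b-Az)^+\|_1\le3\mu/4$. By Lemma 1(ii) and (iii), $O(\ell)$ repetitions on successive residuals then give the result.

Put $c=\min(b^-,\mu\mathbf 1)$ and $\theta=\mu/(48n)$. By (3) and Lemma 1(ii), $Ax+c\ge b^+$. For $y>0$ define

$$T(y)=\bigl(A+2\operatorname{diag}(c_i/y_i)\bigr)^{-1}b^+.$$

The inverse is entrywise nonnegative, so $T$ is nonnegative and nondecreasing. If $y\le x+\eta\mathbf 1$, then

$$\bigl(A+2\operatorname{diag}(c_i/y_i)\bigr)\bigl(x+\tfrac\eta2\mathbf 1\bigr)\ge Ax+c\ge b^+,\quad\text{so}\quad T(y)\le x+\tfrac\eta2\mathbf 1. \tag{5}$$

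For $y\ge\theta\mathbf 1$, the matrix in (5), divided by $97n$, satisfies (2) with $\alpha/(97n)$ in place of $\alpha$. Eliminating all of $U$ gives a factored scaling matrix with relative condition number at most 4. Then $O(\ell)$ scaled conjugate gradient steps determine $T(y)$ to within $\theta$ in every component, at expected cost $O(\ell^{18}(1+\nu(U)))$. Adding $2\theta\mathbf 1$, we obtain $\tilde T(y)$ with

$$T(y)+\theta\mathbf 1\le\tilde T(y)\le T(y)+3\theta\mathbf 1.$$

Start with $y=(\mu/\alpha)\mathbf 1$, and repeatedly replace $y$ by $\min(y,\tilde T(y))$. The inequalities $y\ge\theta\mathbf 1$ and $T(y)\le y$ hold initially and are preserved, the latter by monotonicity. By (5), after $k$ steps $y\le x+(2^{-k}\mu/\alpha+6\theta)\mathbf 1$. After $O(\ell)$ steps, therefore, $u=T(y)\le x+4\theta\mathbf 1$.

The vector $s=b^+-Au$ has components $2c_iu_i/y_i\in[0,2c_i]$, and $\mathbf 1^Ts\le\mu$. Hence $(b-Au)^+\le(s-c)^+\le s/2$. Finally, $z=(\tilde T(y)-7\theta\mathbf 1)^+$ satisfies $0\le z\le x$ and $\|z-u\|_\infty\le6\theta$. Thus $\|(b-Az)^+\|_1\le\mu/2+12n\theta=3\mu/4$. ∎

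To keep the sweeps local we subtract a small multiple of $\nu_i$ from each residual. Bounding a support by such a charge is familiar from local clustering [1, 8]. We tie the charge to the current residual, so that it vanishes as the iteration converges. The number $B$ below is a guess for $V$.

**Initialization**

- Set $x=0$ and $B=1$.

**Outer Iteration**

- Let $r=b-Ax$ and $\mu=\|r^+\|_1$. If $\mu\le\varepsilon\sqrt{\alpha/(2n)}\,\|b^+\|_1$, return $x$.
- Define $r_i'=r_i-\mu\nu_i/(4B)$. Set $U=\emptyset$ and $z=0$, and perform $\ell$ inner iterations.
- If $\|(r-Az)^+\|_1\le\mu/2$, replace $x$ by $x+z$. Otherwise double $B$. Begin a new outer iteration.

**Inner Iteration**

(a) Perform a sweep on $r'-Az$, and add its pivots to $U$.

(b) Replace $z$ by the approximation to $x^U(r')$ given by Lemma 3.

Components of the residuals are evaluated only when needed. A positive component either has $b_i>0$ or occurs in a row already read, so all positive components can be listed. We abandon the run if a failure is reported, if $B>2n^2$, or if $y\ge\theta\mathbf 1$ is violated in Lemma 3. There are thus always $O(\ell)$ outer iterations.

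**Theorem 1** Let $A$ satisfy (2). With probability at least $1-\delta$ the algorithm returns $x$ with

$$0\le x\le x^*,\qquad\|x-x^*\|_A\le\varepsilon\|x^*\|_A,\qquad Q(x)-Q(x^*)\le\varepsilon^2|Q(x^*)|.$$

Its expected work is

$$O\Bigl((1+V)\log^{23}\frac{2n}{\alpha\varepsilon\delta}\Bigr).$$

**Proof:** There are $O(\ell^4)$ factorizations, so the probability that any is inaccurate is at most $\min(\delta,n^{-2})$. Suppose all are accurate, and consider an outer iteration which starts with $0\le x\le x^*$. By Lemmas 1 and 3, every $z$ computed satisfies

$$0\le z\le x^U(r')\le x(r')\le x(r)=x^*-x.$$

Thus $0\le x\le x^*$ is preserved. Put $\eta=\mu/(13\sqrt n)$.

We first bound the size of a sweep. Lemma 1(ii) gives $\|(Az)^-\|_1\le\mu+\sqrt{2n}\,\eta\le2\mu$. By Lemma 2,

$$0\le\sum_{i\in J}(r'-Az)_i\le3\mu-\frac{\mu\,\nu(J)}{4B}.$$

Hence $\nu(J)\le12B$ and $\nu(U)\le12\ell B$.

Next let $E=\|x(r')-z\|_A^2$. By Lemma 1(iii), $E/2$ is the error in the objective for the right hand side $r'$. By Lemma 2, a feasible vector supported on the enlarged set $U$ has objective error at most $3E/8$. Step (b) comes within $\eta^2/2$ of the best such vector. So the new value of $E$ is at most $\frac34E+\eta^2$. Initially $E\le\mu^2/\alpha$, and after $\ell$ inner iterations $E\le5\eta^2$.

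By (3), component $i$ of $r-Ax(r')$ is at most $\mu\nu_i/(4B)$. By Lemma 1(iii), it can be positive only for $i\in S$. Therefore

$$\|(r-Az)^+\|_1\le\frac{\mu V}{4B}+\sqrt{10n}\,\eta\le\frac{\mu V}{4B}+\frac\mu4.$$

The step is accepted whenever $B\ge V$, so $B$ never exceeds $\max(1,2V)$.

At termination Lemma 1 gives $\|x^*-x\|_A\le\varepsilon\|b^+\|_1/\sqrt{2n}$. Also $\|b^+\|_1\le\|Ax^*\|_1\le\sqrt{2n}\,\|x^*\|_A$. The error bounds follow, since $|Q(x^*)|=\frac12\|x^*\|_A^2$.

There are $O(\ell^2)$ inner iterations. As long as the preceding factorizations have been accurate, each has expected cost $O(\ell^{21}(1+V))$. In any case its expected cost is $O(\ell^{20}n^2)$, and this weaker bound is needed with probability at most $n^{-2}$. ∎

## 2. The Construction of the Scaling Matrix

Associate with $A$ a graph on $\{0,1,\dots,n\}$. Edge $ij$ has weight $-a_{ij}$, edge $i0$ has weight $(A\mathbf 1)_i$, and edges of weight zero are omitted. Split each edge into

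$$N=\ell^6$$

parallel copies of equal weight. There are now $m\le Nn^2$ edges. If $\chi_i$ is the $i$-th unit vector and $\chi_0=0$, then $A$ is the sum of $w_e(\chi_i-\chi_j)(\chi_i-\chi_j)^T$ over the edges $e=ij$. The resistance of $e$ is $\rho_e=1/w_e\ge1$.

Each edge has two *ends*, and we attribute to an end the weight and resistance of its edge. Let $e$ and $f$ be ends at $v$. To *move $e$ along $f$* is to reattach $e$ at the far vertex of $f$ and add $\rho_f$ to the resistance of its edge. This may create a loop.

Kyng and Sachdeva [11] eliminate $v$ by joining random pairs of its edges in series. In the form we use, every end at $v$ moves along an end chosen with probability proportional to weight [See also 6]. From [11] we take this rule, the splitting into copies, Lemma 4, and the use of a matrix martingale. Their bounds on error and on work both rely on a random pivot order, which we do not have.

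We control the error by a second matrix, in which each edge carries an extra factor $w_e^{1/\ell}$. Its expected decrease pays for the variance in any order. We control the work by moving light ends in blocks, since the same light ends may be passed from each pivot to the next.

### 2.1 The Elimination Procedure

An edge is *loaded* when one of its original vertices is first a pivot. A loaded edge has a label $j\in\{0,\dots,\ell-1\}$ with $w_e\le2^{-j}$. It is *fresh* if it is not a loop and $w_e>2^{-j-1}$. To *refresh* an edge which is not fresh, we delete it if it is a loop or if $w_e\le2^{-\ell}$, and otherwise give it the label which makes it fresh. Weights never increase, so an edge is refreshed at most $\ell$ times.

Each vertex keeps its loaded ends in $\ell$ lists, one for each label. Each end stores a number, and the resistance of an edge is the sum of its two numbers. The lists are balanced trees with parent pointers, subtree sizes, and additive offsets [16]. In $O(\ell)$ operations we can select, insert, or delete an end, find its vertex and number, split or concatenate lists, or add a constant to every number in a list.

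The step for pivot $v$ is as follows.

(a) Read row $v$, and load its unloaded edges with label 0.

(b) Make passes over the nonempty lists at $v$. In a pass, draw a uniformly random end from each list, and refresh its edge if it is not fresh. Stop after $N\ell$ consecutive passes without a refresh. If $v$ now has no ends, report failure.

The following quantities refer to this moment. Let $n_j$ be the length of list $j$ at $v$, and put

$$\hat W=\sum_jn_j2^{-j},\qquad\omega_j=n_j2^{-j}/\hat W,\qquad h=\Bigl\lceil N\bigl(1+\textstyle\sum_jn_j\omega_j\bigr)\Bigr\rceil.$$

Let $\Gamma$ be the set of ends at $v$ which do not belong to loops. For an end $e$ at $v$ with far vertex $i$, put $\xi_e=\chi_v-\chi_i$. For $f\in\Gamma$ in list $k$ put $\pi_f=n_kw_f/(h\hat W)$, and for ends of loops put $\pi_f=0$.

(c) From each nonempty list $j$ draw $h$ ends independently and uniformly. Let $g$ be the sum of $(n_j/h)w_e\xi_e$ over all these draws. If $g_v=0$, report failure.

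(d) For each $j$ perform $4h\ell^2$ *trials*. In a trial, choose $k$ uniformly from the $\ell$ labels. If $n_k>0$, choose a *guide* $f$ uniformly from list $k$ as it stood after (b). If $n'>0$ ends remain in list $j$, choose a cyclic interval $P$ of that list. Its starting point is uniform, and its length is $\lfloor n'\pi_f\rfloor$ or $\lceil n'\pi_f\rceil$, with mean $n'\pi_f$. Move all the ends of $P$ along $f$. If any end remains at $v$ after all trials, report failure. Otherwise return $g^{(v)}=g$.

The guides are drawn, and their resistances and far vertices recorded, before anything moves. In the analysis we reveal them one trial at a time. A trial needs a bounded number of list operations, so (c) and (d) cost $O(h\ell^4)$. Property (P1) is immediate from the form of $g$.

### 2.2 The Error in One Step

For a current edge $e=ij$, loaded or not, let $y_e=\sqrt{w_e}\,A^{-1/2}(\chi_i-\chi_j)$. For $\beta=0$ and $\beta=1/\ell$ define

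$$G_\beta=\sum_ew_e^\beta\,y_ey_e^T.$$

Initially $G_0=I$ and $G_{1/\ell}\preceq I$.

**Lemma 4** Every edge satisfies $\|y_e\|^2\le1/N$.

**Proof:** The quantity $(\chi_i-\chi_j)^TA^{-1}(\chi_i-\chi_j)$ is the effective resistance in the original graph, which is a metric [10]. Initially the vertices of $e$ are at distance at most $\rho_e/N$. By induction, a move along $f$ adds at most $\rho_f/N$ to this distance, and it adds $\rho_f$ to $\rho_e$. ∎

Call a step *clean* if, after (b), at most $n_j/N$ ends of each list $j$ belong to edges which are not fresh. In the rest of this subsection we consider a clean step in which $v$ has at least one end and $G_0\preceq2I$. Weights and vectors have their values after (b), with signs chosen so that $y_e=\sqrt{w_e}A^{-1/2}\xi_e$. Sums over ends are restricted to $\Gamma$ unless stated otherwise. Define

$$W=\sum_ew_e,\quad p_e=\frac{w_e}W,\quad t_{ef}=\frac{w_e}{w_e+w_f},\quad t_e=\sum_fp_ft_{ef},\quad D=\sum_et_e\,y_ey_e^T.$$

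Then

$$p_ft_{ef}=p_et_{fe}\le p_e,\qquad\sum_ep_ft_{ef}=t_f. \tag{6}$$

At least half of each list is fresh, and $t_{fe}\ge1/3$ when $f$ is fresh and in the same list as $e$. Hence, for $e\in\Gamma$ in list $j$,

$$\hat W/4\le W\le\hat W,\qquad n_jp_e\le4\omega_j,\qquad n_jp_e\le6t_e. \tag{7}$$

In a trial, each remaining end of the list being treated moves along $f$ with probability exactly $qp_f$, where $q=W/(\ell h\hat W)$. The step has $4h\ell^3$ trials, and

$$4h\ell^2q\ge\ell,\qquad4h\ell^3q\le4\ell^2. \tag{8}$$

When $e\in\Gamma$ moves along $f$, its weight becomes $w_e(1-t_{ef})$ and its vector becomes, up to sign, $y_{ef}=\sqrt{1-t_{ef}}\,y_e-\sqrt{t_{ef}}\,y_f$. The change in $G_\beta$ and its mean are

$$F_{ef}=(\rho_e+\rho_f)^{-\beta}y_{ef}y_{ef}^T-w_e^\beta y_ey_e^T,\qquad\bar F_e=\sum_fp_fF_{ef}.$$

Let $\hat g=\sum_e\sqrt{p_e}\,y_e$, which is the mean of $A^{-1/2}g/\sqrt W$.

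**Lemma 5** For $\beta=0$ we have $\sum_e\bar F_e=-\hat g\hat g^T$. For $\beta=1/\ell$ we have

$$\sum_e\bar F_e\preceq-\beta\sum_et_ew_e^\beta\,y_ey_e^T.$$

**Proof:** Fix a vector $x$, and put $u_e=x^TA^{-1/2}\xi_e$ and $k_{ef}=(\rho_e+\rho_f)^{-\beta}$. Symmetrizing in $e$ and $f$,

$$\begin{aligned}\sum_{e,f}p_fk_{ef}(x^Ty_{ef})^2&=\frac1{2W}\sum_{e,f}k_{ef}w_ew_f(u_e-u_f)^2\\&=\sum_ew_eu_e^2\sum_fp_fk_{ef}-\frac1W\sum_{e,f}k_{ef}(w_eu_e)(w_fu_f).\end{aligned}$$

For $\beta=0$ this gives the first assertion. For $\beta>0$, $k_{ef}$ is a fixed positive multiple of $\int_0^\infty s^{\beta-1}\exp(-s\rho_e)\exp(-s\rho_f)\,ds$. So the matrix $(k_{ef})$ is positive semidefinite, and omitting the last sum gives an upper bound. Finally, $k_{ef}=w_e^\beta(1-t_{ef})^\beta\le w_e^\beta(1-\beta t_{ef})$. ∎

For a trial with guide $f$ and block $P$, put $X=\sum_{e\in P\cap\Gamma}(F_{ef}-\bar F_e)$. If nothing moves, $X=0$.

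**Lemma 6** For either value of $\beta$, $X$ has conditional mean zero and $\|X\|\le C\ell^{-2}$. The conditional means of $X^2$, summed over the trials of the step, are at most $C\ell^{-3}D$ in the semidefinite order.

**Proof:** The mean is zero because each remaining end moves along $f$ with probability $qp_f$. Fix a unit vector $x$, and put $x_e=y_e^Tx$. By (8), it suffices to prove that in each trial

$$\|Xx\|^2\le C\ell/N,\qquad\mathbb E\|Xx\|^2\le Cq(\ell/N)\,x^TDx. \tag{9}$$

Since $G_0\preceq2I$, we have $\sum x_e^2\le2$ and $\|\sum s_ey_e\|^2\le2\sum s_e^2$ for any scalars $s_e$. Also

$$F_{ef}=c_1y_ey_e^T+c_2y_fy_f^T+c_3(y_ey_f^T+y_fy_e^T),\qquad|c_1|\le2t_{ef},\ \ |c_2|\le t_{ef},\ \ |c_3|\le\sqrt{t_{ef}}. \tag{10}$$

Let the trial treat list $j$. Call a guide $f$ *small* if $n_j\pi_f\le1$, and *large* otherwise.

*Small guides.* Here at most one end moves. By Lemma 4, $\|X\|\le2/N$, and by (10),

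$$\|F_{ef}x\|^2\le(C/N)\,t_{ef}(x_e^2+x_f^2).$$

A variance is at most the second moment. So these guides contribute at most $q\sum_{e,f}p_f\|F_{ef}x\|^2$ to the expectation. By (6) this is at most $(Cq/N)\,x^TDx$.

*Large guides.* Let $f$ be large and in list $k$. Then $|P|\le2n_j\pi_f$. The definition of $h$ gives $\omega_j\le h/(Nn_j)<h\pi_f/N$, and $h\pi_f\le\min(\omega_k,6t_f)$ by (7). Thus

$$\omega_j\le\omega_k/N,\qquad\omega_j\le6t_f/N,\qquad n_j>h. \tag{11}$$

For every end $e$ in list $j$, including ends of loops,

$$|P|\,t_{ef}\le2n_j\pi_f2^{-j}/w_f=2n_k\omega_j/h\le2/N^2. \tag{12}$$

For $e\in\Gamma$ in list $j$, the contribution of list $i$ to $t_e$ is at most $4\omega_i$ and also at most $4n_i\omega_j/n_j$, by (6) and (7). By (11) and $n_i\omega_i\le h/N$, the geometric mean of these two bounds is at most $4/N$. Hence

$$t_e\le4\ell/N. \tag{13}$$

We estimate the two parts of $X$ separately. From (10), (12), and the Cauchy–Schwarz inequality,

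$$\Bigl\|\sum_{e\in P}F_{ef}x\Bigr\|^2\le C\sum_{e\in P}t_{ef}\bigl(|P|x_e^2+x_f^2\bigr).$$

This is at most $C/N^2$. By (6), its contribution to the expectation is at most

$$Cq\sum_{e\text{ in list }j}\ \sum_{f\text{ large}}p_e\bigl(2n_j\pi_fx_e^2+x_f^2\bigr).$$

We have $\sum_f\pi_f\le\sum_kn_k\omega_k/h\le1/N$. So by (7) and (11) the last display is at most $(Cq/N)\,x^TDx$.

For the other part, let $f'$ range over $\Gamma$ and put

$$\sigma=\sum_{f'}\sqrt{p_{f'}}\,|x_{f'}|,\qquad p(P)=\sum_{e\in P}p_e,\qquad\phi_{f'}=\sum_{e\in P}p_{f'}t_{ef'}.$$

Then $\phi_{f'}\le p(P)\le4\omega_j\le4/N$. By (6), $p_{f'}\sqrt{t_{ef'}}\le\sqrt{p_ep_{f'}}$, so (10) gives

$$\begin{aligned}\Bigl\|\sum_{e\in P}\bar F_ex\Bigr\|^2&\le C\Bigl[\sum_{e\in P}t_e^2x_e^2+p(P)\sigma^2+\sum_{f'}\phi_{f'}^2x_{f'}^2+|P|\sum_{e\in P}p_ex_e^2\Bigr]\\&\le C\Bigl[\frac\ell N\sum_{e\in P}t_ex_e^2+p(P)\sigma^2+\frac1N\sum_{f'}\phi_{f'}x_{f'}^2\Bigr].\end{aligned}$$

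The second line uses (13), (7), and $|P|\le2n_j/N$. Since $\sigma^2\le2$, it is at most $C\ell/N$.

Each end belongs to $P$ with probability at most $q$. Thus the contributions of large guides to the means of $\sum_{e\in P}t_ex_e^2$, $p(P)$, and $\phi_{f'}$ are at most $qx^TDx$, $4q/N$, and $qt_{f'}$, respectively. Applying the Cauchy–Schwarz inequality across the lists and then within each list, and using (7), we find $\sigma^2\le6\ell\,x^TDx$. This proves (9). ∎

Two sources of error remain. One is the sampling error $\zeta=A^{-1/2}g/\sqrt W-\hat g$ in the pivot column.

The other comes from loops which escaped detection in (b). If the ends of a loop $e$ move along $f$ and $f'$, the resulting edge has weight at most $\min(w_ft_{ef},w_{f'}t_{ef'})$. It adds to $G_\beta$ a positive semidefinite term bounded by $2t_{ef}y_fy_f^T+2t_{ef'}y_{f'}y_{f'}^T$. The total effect of loops is therefore bounded by the sum, over the trials, of

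$$Z=2\sum_{e\in P\setminus\Gamma}t_{ef}\,y_fy_f^T.$$

To step (c) we attach one further matrix $Z$, equal to $\zeta\zeta^T$ if $\|\zeta\|^2\le1/N$ and to zero otherwise.

**Lemma 7** The matrices $Z$ are positive semidefinite with norm at most $2/N$. Their conditional means, summed over the step, are at most $C\ell^{-3}D$. Except with probability $3\exp(-N/800)$,

$$\|\zeta\|^2\le1/N\quad\text{and}\quad|g_v-W|\le W/10. \tag{14}$$

**Proof:** The norm bound follows from Lemma 4, together with (12) for large guides. List $j$ contains at most $n_j/N$ ends of loops and at least $n_j/2$ fresh ends. If $e$ is of the first kind and $e'$ of the second, then $t_{ef}\le2t_{e'f}$. By (6), the mean of $Z$ in a trial is therefore at most $(8q/N)D$. The draws in (c) are independent, so by (7)

$$\mathbb E\,\zeta\zeta^T\preceq\frac1h\sum_j\ \sum_{e\text{ in list }j}n_jp_e\,y_ey_e^T\preceq\frac6ND.$$

Now (8) gives the bound on the means.

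For (14) we use the bounded differences inequality [13]: if changing the $i$-th of several independent variables changes a function by at most $d_i$, then the function exceeds its mean by $s$ with probability at most $\exp(-2s^2/\sum d_i^2)$.

A draw from list $j$ contributes to $A^{-1/2}g/\sqrt W$ a vector of squared length at most $4n_j\omega_j/(h^2N)$. These bounds sum to at most $4/N^2$. Hence $\mathbb E\|\zeta\|\le2/N$, and $\sum d_i^2\le16/N^2$ for the function $\|\zeta\|$. Take $s=1/(2\sqrt N)$.

The number $g_v$ has mean $W$, and here $\sum d_i^2\le\hat W^2/h\le16W^2/N$. Apply the inequality to $\pm g_v$ with $s=W/10$. ∎

### 2.3 The Total Error and Work

Lemmas 5–7 lead to the result used in Section 1.

**Theorem 2** Let $A$ satisfy (2), and let $\ell\ge C_0\log(2n/\alpha)$ with $C_0$ a sufficiently large absolute constant. For every adaptive choice of pivots, the procedure of Section 2.1 has properties (P1), (P2), and (P3).

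**Proof:** By the choice of $C_0$, each fixed polynomial in $n$, $\ell$, and $1/\alpha$ which occurs below is negligible compared with $2^{\ell/4}$.

*Exceptional events.* Divide the passes in (b) into runs, with a new run beginning after each pass that makes a refresh. There are at most $n+m\ell$ runs in all. A run which starts when the condition for a clean step is violated survives $N\ell$ passes with probability at most $\exp(-\ell)$. In a clean step, a given end remains at $v$ after (d) with probability at most $\exp(-\ell)$, by (8). We exclude these events, and violations of (14), up to the stopping time defined next. Their total probability is at most $2^{-\ell-1}$.

*Concentration.* Let $\mathcal D$ be the sum of the matrices $D$ over the steps so far. We form three martingales: the sum of the matrices $X$ for each value of $\beta$, and the sum of the matrices $Z$ less their conditional means. We stop them when an exceptional event occurs, when a failure is reported, or when a step ends with a violation of

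$$G_0\preceq2I,\qquad\mathcal D\preceq3\ell I. \tag{15}$$

Since $D\preceq G_0$, we have $\mathcal D\preceq(3\ell+2)I$ even in the last step included.

The matrix Freedman inequality [17] states the following. If symmetric $n\times n$ martingale differences have norm at most $R$, and the sum of their conditional second moments is at most $\sigma^2I$, then some partial sum has norm at least $s$ with probability at most

$$2n\exp\bigl(-s^2/(2\sigma^2+2Rs/3)\bigr).$$

By Lemmas 6 and 7, we may take both $R$ and $\sigma^2$ to be $C\ell^{-2}$. Outside a further event of probability $2^{-\ell-1}$, all three martingales thus remain below $0.01$ in norm. The sum of the matrices $Z$ is then at most $0.02I$.

*Accuracy.* We show that on the remaining event the martingales are never stopped. An edge of weight at most $2^{-\ell}$ has $\|y_e\|^2\le2^{1-\ell}/\alpha$. So deleted edges remove at most $0.01I$ from $G_0$ in all, and edges of such weight contribute at most $0.01I$ to $\mathcal D$.

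Sum the changes in $G_0$ over the completed steps, and use Lemma 5. Allowing for the martingale, the loops, and the deletions,

$$0.96I\preceq G_0+\sum\hat g\hat g^T\preceq1.04I. \tag{16}$$

In the same way,

$$0\preceq G_{1/\ell}\preceq1.03I-\frac1\ell\sum_{\text{steps}}\sum_et_ew_e^{1/\ell}y_ey_e^T.$$

Since $w_e^{1/\ell}\ge1/2$ when $w_e\ge2^{-\ell}$, this yields $\mathcal D\preceq(2.06\ell+0.01)I$. Thus (15) is not violated.

Estimate (16) also holds after part (b) of the next step. If $k$ steps have been completed, it forces $G_0$ to have rank at least $n-k$. So none of the $n-k$ remaining vertices is isolated, and (b) does not report failure. By (14), neither does (c).

Now put $H=A^{1/2}G_0A^{1/2}$. No edge meets an eliminated vertex, so $H$ is zero in the rows and columns of $J$. Furthermore,

$$A^{-1/2}MA^{-1/2}=G_0+\sum\frac W{g_v}(\hat g+\zeta)(\hat g+\zeta)^T,\qquad\sum\zeta\zeta^T\preceq0.02I.$$

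By (14), (16), and the triangle inequality, its eigenvalues lie between $(\sqrt{0.96}-\sqrt{0.02})^2/1.1>1/2$ and $(\sqrt{1.04}+\sqrt{0.02})^2/0.9<2$. This proves (P2).

*Work.* At most $N\nu(J)$ edges are loaded. There are therefore $O(N\ell\,\nu(J))$ runs in (b), each costing $O(N\ell^3)$. It remains to bound the sum of the numbers $h$.

Call a move *productive* if a fresh end moves along a fresh end with the same label. Such a move multiplies a resistance lying in $[1,2^\ell)$ by at least $3/2$. So each edge makes at most $2\ell$ productive moves.

In a clean step, list $j$ has at least $n_j/2$ fresh ends, and the sum of $p_f$ over them is at least $\omega_j/4$. By (8), a given end moves along $f$ during the step with probability at least $p_f/2$. The conditional expected number of productive moves is thus at least $\frac1{16}\sum_jn_j\omega_j$. Consequently,

$$\mathbb E\sum_{\text{clean steps}}\ \sum_jn_j\omega_j\le32N\ell\;\mathbb E\,\nu(J).$$

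Parts (c) and (d) of the clean steps therefore have expected cost $O(N^2\ell^5\,\mathbb E\nu(J))=O(\ell^{17}\mathbb E\nu(J))$. Steps which are not clean occur with probability at most $(n+m\ell)\exp(-\ell)$, and their total cost is bounded by a fixed polynomial in $n$ and $\ell$. They add $O(1)$ to the expectation. This proves (P3). ∎

Let $L$ have the columns $g^{(v)}/\sqrt{g_v^{(v)}}$. For every initial segment $J$ of the pivot sequence, (4) gives

$$\tfrac12A_{JJ}\preceq L_{JJ}L_{JJ}^T\preceq2A_{JJ}.$$

This is the scaling called Method 3 in [14]. One sparse factor thus serves an entire nested sequence of free sets, even when the sequence is chosen adaptively.

The agreement between the pivot order and the free sets matters, because the interlacing asserted for arbitrary $J$ in [14, Lemma 2] can fail. If $A=LL^T$ has order two, unit diagonal, and off-diagonal entry $-t$, then $J=\{2\}$ gives $A_{JJ}/L_{JJ}^2=1/(1-t^2)$ rather than 1.

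## 3. Other Algorithms and Examples

In this section $\tilde O$ suppresses logarithmic factors. Among methods which process the whole matrix, that of Chen, Peng, and Wang [3] is nearly linear for graph Laplacians. Vladu's interior point method [18] treats symmetric M-matrices with $\tilde O(n^{1/3})$ linear solves.

The local bounds known to us contain either a power of the condition number or an extra power of the size of the support. Applying a fast linear solver [15] at each enlargement in Diamond's algorithm costs $\tilde O(|S|V)$. Martínez-Rubio, Wirth, and Pokutta [12] give an exact conjugate direction method of cost $O(|S|^3+|S|V)$. They also give an accelerated method whose bound contains both a factor $|S|$ and the square root of the condition number. Theorem 1 removes both factors.

**Example 1** After normalization, the five-point and nine-point operators used in [14] satisfy (2) with $1/\alpha=O(n)$, and $V\le9|S|$. Given the indices with $b_i>0$, their complementarity problems are solved with expected work $\tilde O(|S|)$.

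The torsion problem of [14] has bounds $-d\le x\le d$ and $b\ge0$. Its lower bound is redundant, because $Q(x^+)\le Q(x)$. The substitution of $d-x$ for $x$ puts it in the form (1) with right hand side $Ad-b$, and $S$ is then the elastic region.

**Example 2** In 2-norm flow diffusion [8], $A$ is the singular Laplacian of a connected graph, and we assume $\mathbf 1^Tb<0$. The worst-case bound for the local algorithm of [8] is cubic in the volume of the cluster [See 3, Section 1.2].

Normalize so that $a_{ii}\le1$, and let $w_0$ be a known lower bound on the edge weights. A solution $x^*$ has a zero component, since $Ax=b$ is inconsistent. Summing differences along paths from that vertex gives $\|x^*\|^2\le n^2x^{*T}Ax^*/w_0$. Put $\alpha=\varepsilon w_0/n^2$. Replacing $A$ by $A+\alpha I$ raises the objective at $x^*$ by at most $\varepsilon|Q(x^*)|$.

Since $(A+\alpha I)x^*\ge b$, the proof of Lemma 1(i) shows that the new solution is at most $x^*$. Theorem 1, applied to $(A+\alpha I)/2$ and $b/2$, therefore gives, with probability at least $1-\delta$, a feasible $x$ with

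$$Q(x)\le(1-\varepsilon)(1-\varepsilon^2)\,Q(x^*).$$

The expected work is $O((1+V)\log^{23}(2n/(w_0\varepsilon\delta)))$. This is the nearly linear dependence on the output cluster sought in [3].

**Example 3** Consider a simple undirected graph without isolated vertices, with degree matrix $\Delta$ and Laplacian $K$. Take a seed vertex $i_0$, a teleportation parameter $\gamma\in(0,1]$, and a regularization parameter $\tau\in(0,1)$. After a diagonal change of variables, the $\ell_1$-regularized PageRank problem [7] is (1) with

$$A=\gamma\Delta+\tfrac{1-\gamma}2K,\qquad b=\gamma(\chi_{i_0}-\tau\Delta\mathbf 1).$$

The matrix $A/n$ satisfies (2) with $\alpha=\gamma/n$. Summing the equations $(Ax^*)_i=b_i$ over $S$ gives $\sum_{i\in S}b_i\ge0$, so $V\le2/\tau$.

The push method [1] and the proximal gradient method [7] have bounds $\tilde O(1/(\tau\gamma))$. Fountoulakis and Yang [9] asked for an accelerated algorithm with bound $\tilde O(1/(\tau\sqrt\gamma))$. Theorem 1 gives expected work

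$$O\Bigl(\frac1\tau\log^{23}\frac{2n}{\gamma\varepsilon\delta}\Bigr).$$

If randomization and powers of $\log n$ are allowed, then, no power of $1/\gamma$ is needed.

## 4. Discussion and Conclusions

For a diagonally dominant M-matrix and nonnegativity constraints, the quadratic program can be solved to high accuracy in nearly the time needed to read the rows of its free variables. The algorithm retains the nested free sets of Diamond's method within each sweep. It builds the scaling matrix in the order in which those sets grow, and the resulting factorization may be useful elsewhere when the pivot order is prescribed.

Theorem 1 covers one bound on each variable. With two active bounds, a variable which has been freed can later reach the other bound, and the sweep no longer applies. A symmetric M-matrix which is not diagonally dominant is covered only if a suitable diagonal scaling is supplied.

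The work is counted in exact arithmetic and still depends on $\log n$. We have not tried to reduce the exponents 17 and 23, and we report no numerical experiments. The parameters in the proofs are too large for practical computation. Whether small parameters suffice in practice remains to be tested.

## REFERENCES

[1] R. Andersen, F. Chung, and K. Lang, "Local graph partitioning using PageRank vectors", Proc. 47th IEEE FOCS (2006).

[2] R. Chandrasekaran, "A special case of the complementary pivot problem", Opsearch 7 (1970) 263–268.

[3] L. Chen, R. Peng, and D. Wang, "$\ell_2$-norm flow diffusion in near-linear time", arXiv:2105.14629 (2021).

[4] I. Daubechies, R. DeVore, M. Fornasier, and C.S. Güntürk, "Iteratively reweighted least squares minimization for sparse recovery", Comm. Pure Appl. Math. 63 (2010) 1–38.

[5] M.A. Diamond, "The solution of a quadratic programming problem using fast methods to solve systems of linear equations", Int. J. Systems Sci. 5 (1974) 131–136.

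[6] D. Durfee, Y. Gao, G. Goranci, and R. Peng, "Fully dynamic spectral vertex sparsifiers and applications", Proc. 51st ACM STOC (2019).

[7] K. Fountoulakis, F. Roosta-Khorasani, J. Shun, X. Cheng, and M.W. Mahoney, "Variational perspective on local graph clustering", Math. Programming 174 (2019) 553–573.

[8] K. Fountoulakis, D. Wang, and S. Yang, "$p$-norm flow diffusion for local graph clustering", Proc. 37th ICML (2020).

[9] K. Fountoulakis and S. Yang, "Open problem: running time complexity of accelerated $\ell_1$-regularized PageRank", Proc. 35th COLT (2022).

[10] D.J. Klein and M. Randić, "Resistance distance", J. Math. Chem. 12 (1993) 81–95.

[11] R. Kyng and S. Sachdeva, "Approximate Gaussian elimination for Laplacians: fast, sparse, and simple", Proc. 57th IEEE FOCS (2016).

[12] D. Martínez-Rubio, E. Wirth, and S. Pokutta, "Accelerated and sparse algorithms for approximate personalized PageRank and beyond", Proc. 36th COLT (2023).

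[13] C. McDiarmid, "On the method of bounded differences", in: Surveys in combinatorics (Cambridge University Press, 1989) pp. 148–188.

[14] D.P. O'Leary, "A generalized conjugate gradient algorithm for solving a class of quadratic programming problems", Report STAN-CS-77-638, Stanford University (1977).

[15] D.A. Spielman and S.-H. Teng, "Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems", SIAM J. Matrix Anal. Appl. 35 (2014) 835–885.

[16] R.E. Tarjan, Data structures and network algorithms (SIAM, Philadelphia, 1983).

[17] J.A. Tropp, "Freedman's inequality for matrix martingales", Electron. Commun. Probab. 16 (2011) 262–270.

[18] A. Vladu, "Breaking the barrier of self-concordant barriers: faster interior point methods for M-matrices", arXiv:2504.20619 (2025).
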